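# Optimal Rates for Decentralized Welfare Maximization on Planar Networks with Arbitrarily Weak Interactions

Claude

*Autonomous unpublished manuscript*

Abstract— **Each of N agents repeatedly picks an action and measures a noisy value of its own payoff. The agents cannot communicate, and they know neither the utilities, nor N, nor who influences whom. We give a learning rule for interaction graphs that have bounded degree and are planar, or more generally exclude a fixed minor. If every influence is returned along a short feedback loop with at least a fraction κ of its strength, the welfare per agent after T rounds is within Õ(1/(κ√T)) of the optimum. This rate does not depend on N, needs no lower bound on the strength of the interactions, and is optimal up to logarithmic factors. For constant κ it is the rate of a central controller. Without the feedback condition, the additional loss is at most a constant times the influence that is not returned, and a converse shows that every rule suffers such a loss. On these graphs we thus obtain a necessary and sufficient condition for learning in a time independent of N.**

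## I. INTRODUCTION

Payoff-based learning is attractive for systems whose components interact in ways that cannot be modeled. The standard example is a wind farm, where each turbine measures its own power and the designer wants to maximize the total. Marden, Young and Pao [1] gave a rule whose stochastically stable states maximize the sum of the utilities, or welfare, in every game satisfying an interdependence assumption. Menon and Baras [2] proved that this rule converges in probability if its noise parameter is annealed so that $\sum_t\varepsilon_t^c=\infty$, where $c>N$. They closed with two questions.

1) How fast can the agents learn? The fastest power law allowed in [2], $\varepsilon_t=t^{-1/c}$, takes more than $2^N$ iterations to halve the noise.
2) How can the interdependence assumption be relaxed? It is a qualitative condition, and does not distinguish a strong influence from a barely detectable one.

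Later work has mostly supplied a communication channel or assumed a special game. Bit-valued messages replace interdependence in [3]. The finite-time guarantees of [4], [5] use one bit of feedback from each agent and explore the joint action set, whose size is exponential in $N$. Signalling through payoffs is well established for multi-player bandits [6], where collisions provide a channel of known form.

Guarantees that are essentially independent of $N$ are known when neighbors can exchange messages reliably. For pure coordination games, [7] characterizes the networks on which local communication suffices. The closest work to ours is that of Chang and Su [8] and Chang [9], who approximately solve optimization problems on minor-free networks by gathering data at well-connected vertices. For bounded degree, the deterministic algorithm of [9] reaches accuracy $\epsilon$ in $O(\epsilon^{-1}\log^*N)+\tilde O(\epsilon^{-5})$ rounds. It assumes known inputs and noiseless links of equal capacity.

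This paper answers both questions, with no channel other than the payoffs, for arbitrary unknown games on minor-free graphs of bounded degree.

- Under a local feedback condition, $\tilde O(\epsilon^{-2})$ rounds give accuracy $\epsilon$ per agent (Theorem 2).
- This rate and its dependence on the strength of the feedback are optimal. The optimal cumulative regret per agent is $\tilde\Theta(T^{2/3})$ (Theorem 3).
- Local feedback for almost all of the influence is necessary and sufficient for learning in a time independent of $N$ (Theorem 4 and Corollary 5.1).

The main difficulty is that influences of all magnitudes occur together. Ignoring an influence of size $w$ costs about $w$ in welfare, while signalling through it yields only about $w^2$ bits per round. We let the agents' data perform random walks with conductances $w^2$, so that the Cauchy–Schwarz inequality converts one quantity into the other. We must then show that single agents can collect the data of whole clusters. This is the content of Theorem 1, a result about minor-free electrical networks with arbitrary conductances.

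Section II gives the problem and the rule, and Section III proves the theorem on random walks. Section IV derives the convergence guarantee, and Section V contains the lower bounds.

## NOTATION

The letter $C$ denotes constants that depend only on the parameters $k,\Delta,H$ introduced below, and may change from line to line. Constants used by the rule itself depend only on $k$ and $\Delta$. Logarithms written $\log$ have base 2, and $\tilde O,\tilde\Theta$ hide logarithmic factors. For a vertex set $S$, $\partial S$ is the set of edges with exactly one end in $S$. For edge weights $b_e$ and an edge set $F$, $b(F)=\sum_{e\in F}b_e$. For an edge $e=uv$, $\nabla_ef=f(u)-f(v)$.

## II. PROBLEM FORMULATION AND ALGORITHM

### A. Problem Statement

Each agent $i\in\{1,\dots,N\}$ has at most $k$ actions. By duplicating actions we take every action set to be $[k]=\{1,\dots,k\}$. The utilities are $u_i:[k]^N\to[0,1]$, the welfare is $W=\sum_iu_i$, and $W^*=\max W$.

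In round $t$ the agents pick a joint action $a_t$, and agent $i$ observes only $u_i(a_t)+\xi_{i,t}$. The noise variables are independent and satisfy $\mathbb E e^{s\xi}\le e^{s^2/2}$ for all $s$. An agent may use its own past actions and observations, the round number, and private randomness. We study
$$\mathrm{gap}(T)=\frac{W^*-\mathbb E\,W(a_T)}{N}.$$

For $j\ne i$, the *influence* $w_{ji}$ of the arc $j\to i$ is the largest change in $u_i$ that can be caused by changing $a_j$ alone. For $e=\{i,j\}$ put $w_e=\max(w_{ij},w_{ji})$. The *interaction graph* $G$ consists of the pairs with $w_e>0$.

*Assumption 1:* The graph $G$ has maximum degree at most $\Delta$ and does not contain a fixed complete graph $H$, with at least three vertices, as a minor.

Planar graphs satisfy this with $H=K_5$.

*Definition 2.1 (Feedback):* Let $\ell\ge2$. The *loop strength* $s_e$ is the largest $s$ for which some directed cycle of at most $\ell$ arcs, one of them joining the ends of $e$, has all its influences at least $s$. For $\kappa\in(0,1]$, the edge $e$ is *unanswered* if $s_e<\kappa w_e$. The *unanswered influence* is
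$$\Phi(\ell,\kappa)=\frac1N\sum_{e\text{ unanswered}}w_e .$$

For example, if $w_{ij}\ge\kappa w_{ji}$ for all $i,j$, then $\Phi(2,\kappa)=0$, however weak or uneven the influences are.

The rule is given $k,\Delta,\ell,T$ and a bound $V$ on the number of agents within distance $\ell+1$ of any agent in $G$. One can always take $V=(\Delta+1)^{\ell+1}$. It is not given $N$, $G$, $H$, $\kappa$ or the agent's index.

Let $L=\lceil\log T\rceil$. Let $\theta$ be the largest power of two not exceeding $L^{-66}$, and let $\delta$ be the smallest power of two not below $\theta^{-6}\sqrt{\ell V/T}$. Put
$$R=\theta^{-2},\quad \Lambda=\theta^{-3},\quad \alpha=\theta^5,\quad \beta=\delta\theta^{-4},\quad \lambda=\delta^2,\quad \tau=\theta^{-2}/\lambda .$$
We assume that $\beta\le1$ and that $T$ exceeds a sufficiently large constant $C$. Otherwise Theorem 2 is trivial.

### B. Signalling through Payoffs

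In a *broadcast*, every agent holds a word of $B$ bits and plays the sequence of actions that a common codebook assigns to that word.

*Lemma 2.1:* Let $s\le1$ be a power of two, called the sensitivity. There is a broadcast of $n\le C(B+\Lambda)/s^2$ rounds with the following property. Suppose that agent $i$ and its neighbors hold distinct words, and that the noise of $i$ avoids a fixed *atypical* set of probability at most $2^{-\Lambda}$. Then:

1) agent $i$ decodes only words of its neighbors, including that of every $j$ with $w_{ji}\ge s$;
2) it obtains a table $\hat u_i$ with $\|\hat u_i-u_i\|_\infty\le s$, whose entries are multiples of $s$ in $[0,1]$ and whose arguments are its own action and those of the decoded neighbors.

*Proof:* Put $r=2\Delta+2$ and $\epsilon=s/(8\Delta+2)$. A *cell* is the set of rounds in which at most $r$ given distinct words have given code symbols. There are at most $r(2^Bk)^r$ cells. By the Chernoff bound for a random codebook, we can fix a codebook in which every cell has at least $nk^{-r}/2$ rounds. Call the noise atypical if $|\sum_{t\in I}\xi_{i,t}|>\sqrt{2|I|\Lambda'}$ for some cell $I$. For a suitable $\Lambda'=C(B+\Lambda)$, this has probability at most $2^{-\Lambda}$.

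Agent $i$ fits its observations by least squares, over all sets of at most $\Delta+1$ words that include its own and all real functions of their code symbols. The true utility is one of the candidates. The fitted and true functions involve at most $r$ words together, and their difference is a constant $d_I$ on each cell $I$ of these words. Optimality of the fit gives
$$\sum_I|I|d_I^2\le2\sum_Id_I\sum_{t\in I}\xi_{i,t}\le2\sqrt{2\Lambda'k^r}\Big(\sum_I|I|d_I^2\Big)^{1/2}.$$
Hence $\max_Id_I^2\le16\Lambda'k^{2r}/n\le\epsilon^2$, for a suitable $n\le C(B+\Lambda)/s^2$.

The agent decodes the words, other than its own, whose influence on the fitted function exceeds $2\epsilon$. Each has positive true influence, and every undecoded neighbor has true influence at most $4\epsilon<s$. Setting the undecoded arguments to 1 leaves an error of at most $(4\Delta+1)\epsilon=s/2$. Clipping and rounding give the table. ■

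Each agent draws a uniform $\Lambda$-bit *tag*, with which it begins all its words and messages. An *exchange* consists of $\ell$ successive broadcasts. In each of them, an agent sends its own message and all messages it has decoded so far in the exchange, up to a total of $V$. For $B$-bit messages this takes at most $C\ell V(B+\Lambda)/s^2$ rounds.

Call an agent *bad* if its noise is atypical in some broadcast, or if two agents within distance $\ell+1$ of it share a tag. Call it *defective* if it is within distance $\ell$ of a bad agent. Since $V\le T$,
$$\mathbb P(i\text{ is defective})\le 2T^32^{-\Lambda}.\tag{1}$$
By induction over the $\ell$ broadcasts, an agent that is not defective receives only genuine messages of agents within distance $\ell$. It receives the message of every agent from which a directed path of at most $\ell$ arcs, all of influence at least $s$, leads to it.

### C. The Learning Rule

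**Start**

**Step 1: Find the links.** Broadcast the tags at sensitivity $\delta$ to obtain the tables $\hat u_i$. Draw a fresh uniform $\Lambda$-bit *name*. Exchange names and tables at sensitivity $\delta$.

From the tables it receives, each agent computes estimated loop strengths $\hat s_e$ for its edges. An edge is a *link* if $\hat s_e\ge4\delta$. For a link, let $b_e$ be the largest power of two not exceeding $\hat s_e/2$, and put $c_e=b_e^2$. For other edges put $b_e=0$.

Let $\tilde u_i$ be $\hat u_i$ with the actions of all unlinked neighbors set to 1. The *record* of $i$ consists of its name, the names of its linked neighbors, the corresponding $b_e$, and $\tilde u_i$. For a set $S$ of agents, their records determine
$$W_S(a)=\sum_{i\in S}\tilde u_i(a_S,\mathbf 1_{-S}).$$

The remaining time is divided into *runs* of $\tau$ *ticks*. Each tick reserves $C\ell V\Lambda^2$ rounds for each power of two $b\in[\delta,1/2]$. The rounds reserved for $b$ in each successive block of $b^{-2}$ ticks form a *slot*, which holds one exchange at sensitivity $b$. In it, an agent can send up to $\Lambda$ *tokens* of $C\Lambda$ bits along each of its links with $b_e=b$, addressing them by tags. All agents take part in all exchanges.

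Initially every agent is *unsettled*. Steps 2–4 form a *phase*, which is performed $R$ times.

**Step 2: Spread the records.** In one run, tell the linked neighbors whether you are settled. Let $U$ be the set of unsettled agents. For the rest of the phase, tokens and boundaries use only links inside $U$.

In a second run, every agent of $U$ releases $R$ numbered tokens carrying its record and its list of links inside $U$. At each tick, independently, a resting token stops for good with probability $\lambda/(\Delta+1)$, departs along each incident link $e$ with probability $c_e/(\Delta+1)$, and otherwise stays.

A token departing at tick $t$ is sent in the first slot for $b_e$ that begins after $t$, and rests at the other end from tick $t+2/c_e$. It stops instead if $t+2/c_e>\tau$. It also stops if more than $\Lambda$ tokens wait for the same slot, link and direction, which we call an *overflow*. The agents log all transmissions, so this run can later be replayed forwards or backwards in time.

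**Step 3: Propose clusters.** Let $O_z$ be the set of owners of the tokens that visited $z\in U$. Agent $z$ computes the largest set $S_z\subseteq O_z$ maximizing
$$\beta|S|-b(\partial S).$$
This set is unique, since the function is supermodular. The agent also computes a maximizer $a^z$ of $W_{S_z}$.

**Step 4: Select leaders.** For $p=2^{-L},2^{1-L},\dots,1$, do the following.

1) Replay the tokens forwards, each reporting whether its owner is now settled. Agent $z$ is *eligible* if at least $\alpha|S_z|$ members of $S_z$ are unsettled. An eligible agent becomes a *leader* for this iteration with probability $p$.
2) Replay the tokens backwards. Among the leaders $z$ that it passes with $i\in S_z$, a token of owner $i$ remembers the one with the smallest name, together with $a^z_i$.
3) An unsettled agent that receives such invitations *settles* on the action from the leader with the smallest name.

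**Step 5: Commit.** From round $T$ on, play the action settled on, or action 1 if still unsettled.

**Stop**

There are $R(2L+4)$ runs. Steps 1–4 therefore take at most $CL^2\theta^{-10}\ell V/\delta^2\le CL^2\theta^2T<T$ rounds. We also note that $R+\Delta\Lambda\tau\le T$ and $R(\tau+1)\le T$.

Several ingredients have precedents. Gathering data by random walks and reversing the walks appears in [8]. Repeated removal of sets with small boundary is used in the partition oracles of [10], [11]. The doubling probabilities in Step 4 are a device from local algorithms for set cover [12].

## III. THEORY OF KILLED RANDOM WALKS ON MINOR-FREE NETWORKS

The rule succeeds only if a sparse set of agents is visited by the tokens of many others. This section shows that such a set always exists. It makes no reference to games.

### A. Killed Random Walks

Fix $\lambda\in(0,1]$ and a graph on $N$ vertices that satisfies Assumption 1 and has conductances $c_e\in[\lambda,1]$. Consider the walk that crosses each incident edge $e$ at rate $c_e$ and is killed at rate $\lambda$. Let $\mathcal L$ be the weighted Laplacian, and let $\mathcal E(f,g)=\sum_ec_e\nabla_ef\,\nabla_eg$.

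The matrix $Q=\lambda(\lambda+\mathcal L)^{-1}$ is symmetric and stochastic. Its entry $Q(x,y)$ is the probability that the walk from $x$ is killed at $y$. Let $h_z(x)$ be the probability that the walk from $x$ visits $z$, and put $m_z=\sum_xh_z(x)$.

*Lemma 3.1:* For all vertices $x,y,z$,
$$h_z(x)=m_zQ(x,z),\qquad h_z(x)\ge h_y(x)h_z(y),$$
$$\mathcal E(h_z,h_z)\le\lambda m_z,\qquad m_z\le\min(N,\,1+\Delta/\lambda).$$

*Proof:* The strong Markov property gives the second statement and also $Q(x,z)=h_z(x)Q(z,z)$. Summing the latter over $x$ gives $m_z=1/Q(z,z)$. Thus $(\lambda+\mathcal L)h_z=\lambda m_z\mathbf 1_z$. Taking the inner product with $h_z$ gives the energy bound, and evaluating at $z$ gives $\lambda m_z\le\lambda+\Delta$. Clearly $m_z\le N$. ■

### B. Current Paths and Their Intersections

Paths are simple and may consist of one vertex.

*Lemma 3.2:* There are an integer $j\ge1$ and a measure $\mu$ on paths such that the following hold with $n=2^j$ and $\sigma=1/(j(j+1))$.

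1) The total mass is at least $\sigma N$. The paths with a given start have mass at most 1, and those with a given start and end have mass at most $2/n$.
2) If $z$ lies on a path starting at $x$, then $h_z(x)>m_z/n$. In particular $m_z<n$.
3) The masses $p_e=\mu\{\gamma:e\in\gamma\}$ satisfy
$$\sum_ep_e^2/c_e\le jN/\lambda,\qquad\sum_ep_e/c_e\le\Delta jN/\lambda.$$

*Proof:* Write $Q_x=Q(x,\cdot)$. The current $c_e\nabla_eQ_x/\lambda$ is acyclic and has divergence $\mathbf 1_x-Q_x$. It therefore decomposes into a probability measure on paths from $x$ along which $Q_x$ decreases. Such a path ends at $y$ with probability $Q(x,y)$, and uses $e$ with probability $c_e|\nabla_eQ_x|/\lambda$.

Sum these measures over $x$. Put a path from $x$ to $y$ in class $j$ if $2^{-j}<Q(x,y)\le2^{1-j}$. Since $\sum_j1/(j(j+1))=1$, some class has mass at least $\sigma N$. Let $\mu$ be the restriction to that class. This gives 1). Statement 2) follows because $Q_x>1/n$ along the whole path.

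For 3), put $\varphi_x=\ln\max(1,nQ_x)$. Only those $x$ with $Q_x>1/n$ at both ends of $e$ contribute to $p_e$. We use the inequality $(a-b)^2\le\frac{a+b}2(a-b)\ln\frac ab$ for $a,b>0$, the Cauchy–Schwarz inequality, and the fact that the columns of $Q$ sum to 1. They give
$$p_e^2\le(c_e/\lambda)^2\sum_x\nabla_eQ_x\,\nabla_e\varphi_x,$$
where every term is nonnegative. Moreover
$$\mathcal E(Q_x,\varphi_x)=\lambda\Big(\varphi_x(x)-\sum_yQ(x,y)\varphi_x(y)\Big)\le\lambda j.$$
Summing over $x$ proves the first bound. The second follows by Cauchy–Schwarz, since $\sum_e1/c_e\le\Delta N/\lambda$. ■

We use Mader's theorem [13]: for every graph $H'$ there is a constant $K\ge1$ such that every simple graph with more than $K$ edges per vertex contains a subdivision of $H'$. Take $H'$ to be $H$ with each edge replaced by a path of three edges.

The first part of the next proof is the sampling proof of the crossing lemma. Its use for flows in minor-free graphs comes from [14], [15].

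*Lemma 3.3:* Suppose $n\ge32K/\sigma$, and put $D=2^{15}K^2\sigma^{-4}$. There is a symmetric probability measure $\nu$ on pairs of intersecting paths whose marginal and conditional laws satisfy
$$\nu(\gamma)\le D\mu(\gamma)/N,\qquad\nu(\gamma'\mid\gamma)\le D\mu(\gamma')/n.\tag{2}$$

*Proof:* (Many intersections) Consider a family of paths with ends in a set $X$, containing at most one path for each ordered pair of distinct ends. Suppose that any two members with four distinct ends are disjoint. We claim that the family has at most $2K|X|$ members.

Otherwise, the graph on $X$ formed by the pairs of ends contains a subdivision of $H$ in which each edge of $H$ consists of at least three edges. Choose one member of the family for each edge of this subdivision. To a vertex of $H$, assign the union of the members chosen for its incident edges. To an edge of $H$, assign the union of those chosen for its inner edges. All these sets are connected. Two of them meet exactly when they belong to an edge of $H$ and one of its ends. Hence $H$ is a minor, a contradiction.

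Now let $\mu'$ be a restriction of $\mu$ with mass at least $\sigma N/2$, and let $I$ be the $\mu'\times\mu'$ mass of intersecting pairs. One-vertex paths have mass at most $2N/n\le\sigma N/4$. Put each vertex in $X$ independently with probability $q=32K/(\sigma n)$. For each ordered pair of distinct vertices of $X$, independently pick at most one path with those ends, picking $\gamma$ with probability $n\mu'(\gamma)/2$. Delete one path from each intersecting pair with four distinct ends. Applying the claim and taking expectations gives
$$q^2n\sigma N/8\le2KqN+q^4n^2I/8.$$
The left side equals $4KqN$. Therefore
$$I\ge2dN,\qquad\text{where } d=\sigma^3n/(2^{12}K^2).\tag{3}$$

(Regularization) Consider symmetric functions $J(\gamma,\gamma')\in[0,1]$ that vanish on disjoint pairs and satisfy
$$\deg\gamma:=\sum_{\gamma'}J(\gamma,\gamma')\mu(\gamma')\le d\quad\text{for all }\gamma.$$
Choose one that maximizes $M=\sum_\gamma\mu(\gamma)\deg\gamma$. Any two intersecting paths of degree below $d$ have $J=1$. So among the paths of degree below $d$, intersecting pairs have mass at most $dN$. By (3), these paths have mass below $\sigma N/2$, and hence $M\ge\sigma dN/2$.

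Repeatedly delete any path whose current degree is below $\sigma d/8$. This reduces $M$ by at most $\sigma dN/4$. Afterwards $M\ge\sigma dN/4$ and all remaining degrees lie in $[\sigma d/8,d]$. The measure $\nu(\gamma,\gamma')=J(\gamma,\gamma')\mu(\gamma)\mu(\gamma')/M$ satisfies (2). ■

For each intersecting pair, fix a common vertex $z(\gamma,\gamma')=z(\gamma',\gamma)$. Put $\eta=1/(16\Delta D^2j^3)$, and call a vertex $z$ *heavy* if $m_z\ge\eta n$.

*Lemma 3.4:* In the setting of Lemma 3.3, if $(\gamma,\gamma')$ has law $\nu$, then $z(\gamma,\gamma')$ is heavy with probability at least $1/2$.

*Proof:* We build a flow of small energy out of the intersection point by switching paths at doubling scales.

Give every sampled path a uniform label in $[0,1]$, used only to break ties. For fixed $\gamma$, order its partners $\gamma'$ by the position of $z(\gamma,\gamma')$ along $\gamma$, and then by label. The *rank* of $\gamma'$ is the $\nu(\cdot\mid\gamma)$-measure of its predecessors. Under $\nu(\cdot\mid\gamma)$ the rank is uniform on $[0,1]$.

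Put $t_i=2^{i-j}$, and draw $(\gamma_0,\gamma_1)$ from $\nu$. For $1\le i<j$, draw $\gamma_{i+1}$ from $\nu(\cdot\mid\gamma_i)$, conditioned on its rank lying in the same dyadic interval of length $t_i$ as the rank of $\gamma_{i-1}$. Since $\nu$ is symmetric, every consecutive pair has law $\nu$.

Let $z_i=z(\gamma_i,\gamma_{i+1})$ for $0\le i<j$, and let $z_j$ be the start of $\gamma_j$. For $1\le i\le j$, let $\pi_i$ be the segment of $\gamma_i$ from $z_{i-1}$ to $z_i$. Put
$$f_i(e)=\mathbb P(e\in\pi_i\mid\gamma_0,\gamma_1).$$

An edge $e$ of $\gamma_i$ splits the ranks at a single point. For $i<j$, it can belong to $\pi_i$ only if the dyadic interval in use contains that point in its interior. Together with (2) and $t_j=1$, this gives, for all $i\le j$,
$$\mathbb Ef_i(e)\le Dp_et_i/N.$$
For $i\ge2$, the path $\gamma_i$ is drawn by conditioning on an event of probability $t_{i-1}$. Its law given $(\gamma_0,\gamma_1)$ is therefore at most $D\mu/(nt_{i-1})$, and so
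$$f_i(e)\le Dp_e/(nt_{i-1}).$$
For $i=1$ we use $f_1\le1$ and $t_1=2/n$ instead. Multiplying the two bounds and applying Lemma 3.2 gives, for every $i$,
$$\mathbb E\sum_ef_i(e)^2/c_e\le2\Delta D^2j/(\lambda n).$$
Put $f=\sum_if_i$. By Cauchy–Schwarz and Markov's inequality, with probability at least $1/2$,
$$\sum_ef(e)^2/c_e\le4\Delta D^2j^3/(\lambda n).\tag{4}$$

Fix $(\gamma_0,\gamma_1)$ satisfying (4), and write $z=z_0$. The segments join $z$ to $z_j$, so by Lemma 3.1,
$$1-\mathbb E[h_z(z_j)\mid\gamma_0,\gamma_1]\le\sum_ef(e)|\nabla_eh_z|\le\sqrt{4\Delta D^2j^3m_z/n}.$$
Since $j\ge2$, the vertex $z_j$ takes each value with conditional probability at most $2D/n$. The expectation on the left is thus at most $2Dm_z/n$. If $m_z<\eta n$, both this expectation and the right side are below $1/2$, which is impossible. ■

### C. Existence of Hubs

*Theorem 1 (Hubs):* There is a constant $C$ such that, whenever $0<\theta\le C^{-1}(\log(2/\lambda))^{-65}$, some vertex set $Z$ satisfies
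$$\sum_{z\in Z}m_z\le N/\theta\qquad\text{and}\qquad\big|\{v:\max_{z\in Z}h_z(v)\ge\theta\}\big|\ge\theta N.$$

*Proof:* Apply Lemma 3.2. If $n<32K/\sigma$, then $j\le C$. In that case let $Z$ be the set of starts of paths. It has at least $\sigma N$ members, each with $m_z<n$ and $h_z(z)=1$, which proves the theorem.

Otherwise Lemma 3.4 provides a heavy vertex, so $\eta2^j\le1+\Delta/\lambda$. Since $1/\eta\le Cj^{19}$, it follows that
$$j\le C\log(2/\lambda).\tag{5}$$

Draw $\gamma$ from the marginal of $\nu$, and draw $\gamma',\gamma''$ independently from $\nu(\cdot\mid\gamma)$. Put $z=z(\gamma,\gamma')$ and $y=z(\gamma,\gamma'')$, and let $v$ be the start of $\gamma''$. Run an independent killed walk from the start of $\gamma$.

By Lemmas 3.2 and 3.4, $z$ is heavy and visited with probability at least $\eta/2$. Given $\gamma$ and the walk, $z$ and $y$ are independent and identically distributed. So both are heavy and visited with probability at least $\eta^2/4$. By symmetry, with probability at least $\eta^2/8$ this happens and $y$ is visited no later than $z$. The strong Markov property gives
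$$\mathbb E[\mathbf 1\{y\text{ heavy}\}\,h_z(y)]\ge\eta^2/8.$$
If $y$ is heavy, then $h_y(v)\ge\eta$, because $y$ lies on $\gamma''$. Lemma 3.1 now yields $\mathbb Eh_z(v)\ge\eta^3/8$. Hence $\mathbb P(h_z(v)\ge\vartheta)\ge\vartheta$, where $\vartheta=\eta^3/16$.

For a fixed vertex $u$, put $g(u)=\mathbb P(h_z(u)\ge\vartheta)$. By (2), $\mathbb P(v=u)\le D/N$ and $\mathbb P(v=u\mid\gamma,\gamma')\le D/n$. Therefore
$$\vartheta\le\frac DN\sum_u\min\{1,\,g(u)N/n\}.$$
Let $Z$ consist of $\lceil N/n\rceil$ independent copies of $z$. Since $m_z\le\min(n,N)$, we have $\sum_{z\in Z}m_z\le2N$. A vertex $u$ satisfies $\max_{z\in Z}h_z(u)\ge\vartheta$ with probability at least $\frac12\min\{1,g(u)N/n\}$. For some outcome, at least $\vartheta N/(2D)$ vertices do so. Finally, $2D/\vartheta\le Cj^{65}$, and (5) completes the proof. ■

## IV. ANALYSIS OF THE ALGORITHM

Fix the tags and all noise variables. This determines the bad agents and the tables of Step 1. Replace the table of each bad agent by its true utility, and define links and records from the complete collection of tables. Every estimated influence is then within $2\delta$ of the true one. Consequently
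$$2\delta\le b_e\le s_e\le w_e\ \text{ for links},\qquad s_e\le4b_e+6\delta\ \text{ for all edges}.\tag{6}$$

An agent that is not defective computes exactly this record. Indeed, a cycle through it with estimated influences at least $4\delta$ has true influences at least $2\delta$, and so delivers all its tables. By (6), an exchange at sensitivity $b_e$ also delivers to such an agent the message from the other end of any of its links $e$.

The *ideal execution* performs Steps 2–5 from these records. In it, all messages are delivered correctly, and each name is extended by the agent's index so that names are distinct. The first three lemmas concern this execution.

*Lemma 4.1:* The expected number of agents that never settle is at most $N/T$.

*Proof:* Fix the set $U$ at the start of a phase. Define $h_z$ and $m_z$ on the links inside $U$.

(Tokens) Consider first *free* tokens, which ignore overflows and the deadline $\tau$. They are independent, and each visits the same sequence of vertices, in law, as the killed walk. A free token rests for $(\Delta+1)/\lambda$ ticks on average, and each resting tick causes at most two ticks of transit on average. It therefore outlives the deadline with probability at most $3(\Delta+1)\theta^2\le\theta/4$.

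The expected number $n_v(t)$ of free tokens resting at $v$ satisfies
$$n_v(t+1)\le\Big(1-\sum_{e\ni v}\frac{c_e}{\Delta+1}\Big)n_v(t)+\sum_{e=uv}\frac{c_e}{\Delta+1}\,n_u(t+1-2/c_e).$$
By induction, $n_v(t)\le R$. A slot serves the departures of $1/c_e$ ticks. So the number of free tokens using a given slot, link and direction is a sum of independent indicators with mean at most $R$. It reaches $\Lambda$ with probability at most
$$(\mathrm eR/\Lambda)^\Lambda\le2^{-\Lambda}.\tag{7}$$
It follows that $\mathbb E|O_z|\le Rm_z$, and that whenever $h_z(v)\ge\theta/2$,
$$\mathbb P(v\notin O_z)\le(1-\theta/4)^R+R\tau2^{-\Lambda}\le1/T.\tag{8}$$

(Clusters) Since $\lambda\ge1/T$, Theorem 1 applies with our $\theta$. Let $Z\subseteq U$ be the set it provides, and fix $z\in Z$. At most $2m_z/\theta$ vertices have $h_z>\theta/2$. Average over thresholds $t\in[\theta/2,\theta)$, and apply Cauchy–Schwarz with $b_e^2=c_e$. This shows that some level set $Y_z=\{h_z>t\}$ satisfies
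$$b(\partial Y_z)\le\frac2\theta\Big(\frac{2\Delta m_z}\theta\Big)^{1/2}\mathcal E(h_z,h_z)^{1/2}\le C\theta^{-3/2}\delta m_z.$$
Comparing $S_z$ with the competitor $S_z\cup(Y_z\cap O_z)$ gives
$$\beta\,|(Y_z\cap O_z)\setminus S_z|\le b(\partial Y_z)+\Delta|Y_z\setminus O_z|.$$
Using (8), $\delta\ge1/T$ and $\beta=\delta\theta^{-4}\le1$, we obtain $\mathbb E|Y_z\setminus S_z|\le C\theta^{5/2}m_z$.

After the iteration with $p=1$, at most $\alpha|S_z|$ members of $S_z$ are unsettled, and $\alpha\mathbb E|S_z|\le\theta^3m_z$. Summing over $Z$, the expected number of unsettled members of $\bigcup_{z\in Z}Y_z$ is at most $C\theta^{3/2}|U|\le\theta|U|/2$. This union has at least $\theta|U|$ members. Each phase therefore settles an expected fraction of at least $\theta/2$, and $(1-\theta/2)^R\le1/T$. ■

Partition the agents into *groups* according to the phase, iteration and leader that settled them. Agents that never settle form singleton groups. Let $F$ be the set of links between different groups.

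*Lemma 4.2:* $\mathbb E\,b(F)\le4\theta^{-11}\delta N$.

*Proof:* Consider a link, and the first iteration in which one of its ends settles. If the link lies in $\partial S_z$ for no leader $z$ of that iteration, both ends are invited by the same leaders and join the same group. Every link of $F$ thus lies in the boundary of a leader's set, or joins two agents that never settle.

Comparison with the empty set gives $b(\partial S_z)\le\beta|S_z|$. By eligibility, the sum of $|S_z|$ over the leaders of a phase is at most $\alpha^{-1}\sum_vM_v$. Here $M_v$ is the number of leaders inviting $v$ in the iteration in which it settles, and is zero if $v$ does not settle in this phase.

In iteration $i$, let $x_i$ be $p$ times the number of eligible $z$ with $v\in S_z$. The first $x_i$ is at most 1, since the tokens of $v$ visit at most $T$ agents. Eligibility can only be lost, so $x_{i+1}\le2x_i$. Let $\chi_i$ indicate that $v$ is unsettled before iteration $i$. Let $q_i$ be the conditional probability that no leader invites $v$ in it. Then $q_i\le \mathrm e^{-x_i}$, whence $x_iq_i\le1-q_i$. Consequently
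$$\mathbb EM_v=\sum_i\mathbb E[\chi_ix_i]\le1+2\sum_i\mathbb E[\chi_ix_iq_i]\le1+2\sum_i\mathbb E[\chi_i(1-q_i)]\le3.$$
Summing over the phases gives $\mathbb Eb(F)\le3R\beta N/\alpha+\Delta N/T\le4\theta^{-11}\delta N$. ■

*Lemma 4.3:* Let $a$ be the final joint action, let $N_0$ be the number of agents that never settle, and let $F_0$ be the set of edges of $G$ that are not links. Then
$$W^*-W(a)\le2\delta N+24\,w(F\cup F_0)+N_0.$$

*Proof:* Put $\tilde W=\sum_i\tilde u_i$. Then $\|W-\tilde W\|_\infty\le\delta N+2w(F_0)$. For a link $e$, let $\tilde w_e$ be the sum of its two influences in the game $\tilde u$. By (6), $\tilde w_e\le2(w_e+2\delta)\le4w_e$. Boundaries in this proof are taken in the full link graph.

Let $P$ be a group with leader $z$. Changing one action at a time gives
$$\|W_{S_z}-W_P-W_{S_z\setminus P}\|_\infty\le\tilde w(\partial P).$$
Since $a^z$ maximizes $W_{S_z}$ and agrees with $a$ on $P$, we get $W_P(a)\ge\max W_P-2\tilde w(\partial P)$. An unsettled singleton loses at most 1.

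Similarly $\|\tilde W-\sum_PW_P\|_\infty\le\tilde w(F)$, and $\sum_P\tilde w(\partial P)=2\tilde w(F)$. Hence $\max\tilde W-\tilde W(a)\le6\tilde w(F)+N_0$, and the claim follows. ■

In a large system some decoding errors will occur, and a union bound over the agents would reintroduce $N$. We bound the spread of each error instead.

*Lemma 4.4:* The real and ideal executions can be coupled so that the expected number of agents with different final actions is at most $N/T$.

*Proof:* Use the same names and leader coins in both executions. Attach the random numbers that move a token to the token itself. Tokens or copies created by errors use fresh numbers.

Say that agent $i$ has an *accident* if either of the following occurs in some phase of the ideal execution:

- one of its links overflows;
- a name is repeated among the owners of the tokens visiting $i$, their linked neighbors, and the agents visited by these owners' tokens.

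The second list has at most $T^3$ agents, and the ideal trajectories do not depend on the names. Together with (7), this bounds the probability of an accident by $T^72^{-\Lambda}$.

Let $X_r$ consist of the agents that are defective, have an accident, or whose record, status or token logs differ between the executions at the start of run $r$. By (1), $\mathbb E|X_1|\le T^82^{-\Lambda}N$.

During run $r$, an agent outside $X_r$ receives exactly the tokens that its linked neighbors send to it. Unless an overflow occurs, it handles each token by the same rule as in the ideal execution, regardless of the other tokens. At most $T|X_r|$ tokens pass from $X_r$ to its complement, and each then visits at most $T$ agents. Let $X'$ be $X_r$ together with these agents, so that $|X'|\le(1+T^2)|X_r|$.

An agent outside $X'$ holds only unaltered tokens that are on their ideal trajectories, so it has no overflow. An ideal token can therefore be lost or altered only at an agent of $X'$. At most $T|X'|$ ideal tokens visit $X'$. Every agent of $X_{r+1}$ lies in $X'$ or on the ideal trajectory of one of these tokens. Thus
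$$|X_{r+1}|\le(1+T^2)^2|X_r|\le T^5|X_r|.$$
After the last run, the expected size is at most $T^{8+5R(2L+4)}2^{-\Lambda}N$. This is at most $N/T$, because $L^2R=o(\Lambda)$. ■

*Theorem 2 (Convergence Guarantee):* There is an absolute constant $c$ such that, under Assumption 1, the learning rule satisfies
$$\mathrm{gap}(T)\le\frac C\kappa\sqrt{\frac{\ell V}T}\,(\log T)^c+24\,\Phi(\ell,\kappa)\tag{9}$$
for all $N$, all $\ell,T\ge2$ and all $\kappa\in(0,1]$.

*Proof:* By (6), every edge is unanswered or satisfies $w_e\le(4b_e+6\delta)/\kappa$. Hence
$$w(F\cup F_0)\le N\Phi(\ell,\kappa)+(4b(F)+3\Delta\delta N)/\kappa.$$
Lemmas 4.1–4.3 bound the gap of the ideal execution by $24\Phi(\ell,\kappa)+C\theta^{-11}\delta/\kappa$. Changing one action changes $W$ by at most $\Delta+1$, so Lemma 4.4 adds at most $(\Delta+1)/T$. Substituting the values of $\theta$ and $\delta$ gives (9), with $c=17\cdot66$. ■

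Theorem 2 also bounds the time to reach an exact maximizer. Suppose that $\Phi(\ell,\kappa)=0$ for a fixed $\ell$, and that every suboptimal joint action has welfare at most $W^*-g$. By Markov's inequality, $\mathbb P(W(a_T)<W^*)\le N\,\mathrm{gap}(T)/g$. So $\tilde O(N^2/(\kappa g)^2)$ rounds give a maximizer with probability at least $0.99$.

## V. LIMITS OF DECENTRALIZED LEARNING

In this section the noise is standard Gaussian. The lower bounds hold for all rules, even if the agents know their indices and all the influences. The *regret per agent* is $N^{-1}\sum_{t\le T}(W^*-\mathbb EW(a_t))$.

*Theorem 3 (Optimal Rates):* Fix $\ell\ge2$, $k\ge2$ and an even $N$. Over the games that satisfy Assumption 1 and $\Phi(\ell,\kappa)=0$, the minimax gap and the minimax regret per agent are respectively
$$\tilde\Theta\big(\min\{1,\ 1/(\kappa\sqrt T)\}\big)\qquad\text{and}\qquad\tilde\Theta\big(\min\{T,\ (T/\kappa)^{2/3}\}\big),$$
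with constants independent of $N$ and $\kappa$. A central controller that observes all payoffs has worst-case gap $\Omega(1/\sqrt T)$.

*Proof:* The upper bound on the gap is (9). For the regret, run the rule with horizon $\min\{T,\lceil(T/\kappa)^{2/3}\rceil\}$ and keep its final action.

For the lower bounds, take $N/2$ separate copies of the following game, each with its own uniform bit $\omega$. The actions are 0 and 1, and for some $w\in(0,1/4]$,
$$u_1=\kappa wa_2,\qquad u_2=\tfrac12(1-a_2)+w\mathbf 1\{a_1=\omega\}.$$
Here $\Phi(2,\kappa)=0$. Playing $a_2=1$ costs at least $1/4$ in welfare, and playing $a_1\ne\omega$ costs $w$.

Let $n_\omega$ be the expected number of rounds with $a_2=1$, given $\omega$. If $u_1$ is replaced by 0, the actions of agent 1 become independent of $\omega$. The Kullback–Leibler divergence of the original law of play from this modified law is $(\kappa w)^2n_\omega/2$. Suppose that
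$$(\kappa w)^2n_\omega\le1/4\quad\text{for both values of }\omega.\tag{10}$$
Then, by Pinsker's inequality, $a_1\ne\omega$ with probability at least $1/4$ in each round.

For $w=\min\{1/4,1/(2\kappa\sqrt T)\}$, condition (10) always holds, and so the gap is at least $w/8$. For any $w$, the regret of the pair is at least $wT/4$ if (10) holds, and at least $1/(32\kappa^2w^2)$ if it fails. Taking $w=\frac14\min\{1,(\kappa^2T)^{-1/3}\}$ gives the regret bound.

For a central controller, the divergence between the two values of one bit $\omega$ is at most $w^2T/2$. Pinsker's inequality with $w=1/(4\sqrt T)$ gives the last claim. ■

The next result shows that unanswered influence causes a loss in every network. Call $(w_{ji})$ a *pattern* if its graph has maximum degree at most $\Delta$ and all its entries are at most $1/(2\Delta)$. The second condition only fixes the scale of the payoffs.

*Theorem 4 (Necessity of Feedback):* Fix a pattern and $T\ge2$. Let $V_T$ bound the number of agents within distance $T$ of any agent, and put $\kappa_T=1/(2\Delta\sqrt{TV_T})$. For every rule there is a game with two actions per agent and exactly these influences in which
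$$\mathrm{gap}(T)\ge\Phi(T,\kappa_T)/(4\Delta).$$

*Proof:* Take $\ell=T$ and $\kappa=\kappa_T$. Orient each unanswered edge in the direction of its larger influence. For each agent with such outgoing arcs, *select* the strongest one. The selected arcs have total influence at least $N\Phi(T,\kappa_T)/\Delta$.

Give the selected arcs independent uniform signs $\omega_{ji}$, and put $\omega_{ji}=1$ on all other arcs. With actions $\pm1$, define
$$u_i(a)=\frac12+\frac12\sum_jw_{ji}\omega_{ji}a_j-\frac{a_i}2\sum_{m:\ i\to m\text{ not selected}}w_{im}.$$
These utilities lie in $[0,1]$ and have the required influences. Moreover
$$W(a)=\frac N2+\frac12\sum_{j\to i\text{ selected}}w_{ji}\omega_{ji}a_j.$$
Each agent controls at most one term. It therefore suffices to show that, for each selected arc $j\to i$, agent $j$ fails to play $\omega_{ji}$ in round $T$ with probability at least $1/4$.

For every agent within distance $T$ of $j$, delete from the first sum in its utility all terms of influence below $\kappa_T$. Given the signs, the divergence between the two laws of play is at most $TV_T(\Delta\kappa_T)^2/8=1/32$. Their total variation distance is thus at most $1/8$.

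In the modified game there is no directed path from $i$ to $j$ with fewer than $T$ arcs. Such a path would close a cycle of strength at least $\min(\kappa_T,w_{ji})\ge\kappa_Tw_{ji}$, whereas the edge is unanswered. Information travels along at most one arc per round, and $\omega_{ji}$ appears only in $u_i$. So in the modified game the action of $j$ in round $T$ is independent of $\omega_{ji}$, and is wrong with probability $1/2$. In the original game it is wrong with probability at least $3/8$. ■

*Corollary 5.1:* Let $k\ge2$, and let $\mathcal W$ be a family of patterns satisfying Assumption 1. The following are equivalent.

1) For each $\epsilon>0$, some rule and some $T$ give $\mathrm{gap}(T)\le\epsilon$ in all games with pattern in $\mathcal W$.
2) $\sup_{\mathcal W}\Phi(\rho,1/\rho)\to0$ as $\rho\to\infty$.

Suppose in addition that balls of radius $r\ge2$ contain at most $r^p$ agents, for a fixed integer $p\ge1$. Let $\rho(\epsilon)$ be the least integer $\rho\ge2$ for which the supremum in 2) is at most $\epsilon$. Then $\tilde O(\rho(\epsilon)^{p+3}/\epsilon^2)$ rounds suffice for gap $25\epsilon$, while gap $\epsilon/(4\Delta)$ requires at least $(\rho(\epsilon)/(2\Delta))^{1/p}$ rounds.

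*Proof:* Theorem 2 with $\ell=\rho$ and $\kappa=1/\rho$ gives the implication from 2) to 1) and the upper bound.

Conversely, suppose that $\mathrm{gap}(T)\le\epsilon/(4\Delta)$ in all the games. Theorem 4 gives $\Phi(T,\kappa_T)\le\epsilon$ throughout $\mathcal W$, where we may take $V_T=(\Delta+1)^T$. By monotonicity, $\Phi(\rho,1/\rho)\le\epsilon$ for every $\rho\ge\max(T,1/\kappa_T)$. If we may take $V_T=T^p$, this maximum is at most $2\Delta T^p$. ■

## VI. CONCLUSIONS

On minor-free networks of bounded degree, the time needed to learn near-optimal welfare is governed by feedback rather than by the number of agents. When influences are returned locally and in proportion, the agents match the rate of a central controller, even if some interactions are too weak to detect.

The feedback condition neither implies nor follows from the interdependence assumption of [1], [2]. It allows disconnected games, and influences that vanish at some joint actions. On the other hand, a directed ring can be interdependent and yet, by Theorem 4, require a time that grows linearly with $N$. In a wind farm with purely downstream wakes, every edge is unanswered. Theorem 4 then bounds from below the worst-case loss of any rule that lacks an upstream channel, which supports the proposal in [2], [3] to add explicit communication.

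The rule given here establishes the optimal rates, but it is not a practical design. Its logarithmic factors are very large, it uses exhaustive local computation, and it needs a common clock. It remains open whether a rule as simple as that of [1] can attain (9), and whether the rate $T^{-1/2}$ persists in two-dimensional layouts whose interactions cross.
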